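# Generic Convergence Theorems for Generalized Alternating Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The convergence theorem of Gunawardana and Byrne for generalized alternating minimization (GAM) places the accumulation points of an EM variant in a solution set. It does not say that there is only one, and even exact EM on a smooth model can have a circle of them. We prove that this failure is exceptional. Take any compact, continuous, positive model on a finite space and any variational family, and add pseudo-counts. For almost every vector of pseudo-counts, every procedure covered by the GAM theorem converges to a single model. No differentiability, convexity, Łojasiewicz inequality, sufficient decrease or uniqueness of steps is assumed. If each step gains a fixed fraction of the available decrease, then on average only $O(\log(1/\varepsilon))$ iterations gain more than $\varepsilon$. For smooth models with $m$ parameters and analytic densities, no pseudo-counts are needed: the fitted density converges for almost every sample of size at least $2m+1$.

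**Keywords:** EM, variational EM, incremental EM, generic convergence, cap covering

## 1. Introduction

The EM algorithm (Dempster et al., 1977) alternates two steps, which Csiszár and Tusnády (1984) identified as partial minimizations of one divergence. Incremental EM (Neal and Hinton, 1998) and variational EM (Jordan et al., 1999) alter the first step. Gunawardana and Byrne (2005) treated such variants together as GAM procedures. Their main theorem asks very little. The model need only be continuous, the family of distributions is arbitrary, and the update is any closed map that lowers the divergence away from solutions. Its conclusion, however, concerns only accumulation points.

The known routes to a single limit give up much of this generality. Wu (1983) and Vaida (2005) assume that stationary points are isolated, together with conditions on the steps. The Łojasiewicz method uses analytic or definable structure and quantitative control of each step (Attouch et al., 2013; Baqué et al., 2015; Le Thi et al., 2018; Noll, 2021; Chen et al., 2026). It does not reach arbitrary generalized steps, which can circle forever (Boyles, 1983). General iteration bounds are of order $1/\varepsilon$ (Karimi et al., 2019; Kunstner et al., 2021). Geometric rates rest on further hypotheses, such as a logarithmic Sobolev inequality (Caprio and Johansen, 2024).

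We keep the hypotheses of the GAM theorem and instead discard a null set of problems. We show that for almost every vector of pseudo-counts, solutions with different models have different divergences. The accumulation points of a GAM procedure share one divergence, so they share one model.

Genericity is a classical idea for smooth problems (Spingarn and Rockafellar, 1979). It has also been developed for semialgebraic problems (Drusvyatskiy et al., 2016) and for global minimizers (Cox, 2020). Our problems are neither smooth nor semialgebraic, and we must control every fixed point. We use the representation of EM by a difference of convex functions (Yuille and Rangarajan, 2003) and the cap covering method of Ewald et al. (1970). Pavlica and Zajíček (2007) and Fu et al. (2017) used that method to bound the size of the subdifferential graph of such a difference, and the generic finiteness of the solution set is essentially due to them. To our knowledge, the separation of solution values in this generality, the iteration bound, and the resulting convergence theorems are new.

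Section 2 sets up the problem. Section 3 proves the main theorem, a geometric rate, and a version for unsmoothed likelihoods. Sections 4 and 5 treat incremental and variational EM, and Section 6 concludes.

## 2. EM and GAM with Generic Data

### 2.1 The Divergence in Bilinear Form

We make one structural assumption on the family $\mathcal D$ of distributions and the parameter family $\Theta$.

**(B)** $\mathcal D$ and $\Theta$ are compact metric spaces, and the divergence has the form
$$a(Q)+b(\theta)-\langle s(Q),\eta(\theta)\rangle,$$
where $a,b$ are continuous real functions and $s,\eta$ are continuous maps into $\mathbb R^d$.

Suppose that the complete variable $X$ takes finitely many values and that, as Gunawardana and Byrne assume, $p_X(x;\theta)$ is positive and continuous on a compact $\Theta$. Then $D(Q\|P_{X;\theta})$ has this form, with
$$s(Q)=q,\qquad \eta(\theta)=\log p_X(\cdot\,;\theta),\qquad a(Q)=\sum_x q(x)\log q(x),\qquad b=0 .$$
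Any family $\mathcal D$ is allowed, since passing to its closure changes none of the infima below.

More generally, $s(Q)$ may be the expected sufficient statistic of an exponential family and $\eta(\theta)$ its natural parameter. For a hidden Markov model, $s$ can list the expected transition and emission counts, and $\eta$ the logarithms of the table entries. Then $d$ does not depend on the amount of data.

### 2.2 Pseudo-counts and Noisy Observations

For $u,v\in\mathbb R^d$ define
$$D(Q,\theta)=a(Q)+b(\theta)-\langle s(Q),\eta(\theta)\rangle-\langle u,s(Q)\rangle-\langle v,\eta(\theta)\rangle . \tag{1}$$
We suppress the dependence on $(u,v)$. In the finite case, a vector $v\ge0$ adds $v_x$ pseudo-counts to the outcome $x$, as in Dirichlet smoothing. The vector $u$ describes an observation $\hat y$ of $X$ through a known channel, with $u_x=\log p(\hat y\mid x)$. "Almost every" always refers to Lebesgue measure.

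### 2.3 GAM Procedures

The forward and backward gaps at $(Q,\theta)$ are
$$\Delta_F=D(Q,\theta)-\min_{Q'\in\mathcal D}D(Q',\theta),\qquad \Delta_B=D(Q,\theta)-\min_{\xi\in\Theta}D(Q,\xi).$$
Put $\Delta=\Delta_F+\Delta_B$. The solution set of the GAM theorem is $\Gamma=\{\Delta=0\}$. In terms of the finite convex functions
$$h(w)=\max_Q\{\langle s(Q),w\rangle-a(Q)\},\qquad k(w)=\max_\theta\{\langle w,\eta(\theta)\rangle-b(\theta)\},$$
the gaps are
$$\Delta_F=a+h(\eta+u)-\langle s,\eta+u\rangle,\qquad \Delta_B=b+k(s+v)-\langle s+v,\eta\rangle . \tag{2}$$
In particular, they are continuous.

**Definition 1** *A sequence in $\mathcal D\times\Theta$ is admissible if, along it, $D$ converges and $\Delta\to0$.*

Every sequence covered by Theorem 3 of Gunawardana and Byrne (2005) is admissible. Such a sequence is eventually generated, within a compact set, by a closed point-to-set map that never raises $D$ and strictly lowers it outside $\Gamma$. For any continuous objective, including (1), the theorem of Zangwill (1969) then says that $D$ converges and that all accumulation points lie in $\Gamma$. Compactness and continuity give $\Delta\to0$.

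For rates we need a measure of progress. Given $0<\kappa\le1$, a *$\kappa$-procedure* alternates a forward step that lowers $D$ by at least $\kappa\Delta_F$ with a backward step that lowers it by at least $\kappa\Delta_B$. Exact steps give $\kappa=1$, however ties are broken.

Write $D_t=D(Q^{(t)},\theta^{(t)})$ and $z_t=(Q^{(t+1)},\theta^{(t)})$. The forward step does not increase $\Delta_F$, so
$$D_{t+1}\le D(z_t)\le D_t,\qquad \kappa\,\Delta(z_t)\le D_t-D_{t+1}. \tag{3}$$
Thus $(z_t)$ is admissible, without any closedness assumption.

## 3. GAM Convergence

We first show that some problems must be excluded. The following example adapts the classical spiral for gradient flows (see Absil et al., 2005).

**Example 1** Let $X$ take values in $\{0,1\}^2\cup\{*\}$, and suppose we observe only that $X\ne *$. For $\theta\in[1/4,3/4]^2$ put
$$p_X(x;\theta)=e^{-1-f(\theta)}\prod_{i=1}^2\theta_i^{x_i}(1-\theta_i)^{1-x_i},\qquad x\ne *,$$
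where $f$ has small $C^2$ norm. The backward problem is strictly convex, and exact EM moves from $\theta'$ to $\theta$ whenever
$$\partial_if(\theta)=\frac{\theta_i'-\theta_i}{\theta_i(1-\theta_i)},\qquad i=1,2. \tag{4}$$

For $\tau>20$ and $|w|<1$, consider the chart
$$\Psi(\tau,w)=(\tfrac12,\tfrac12)+\Big(\tfrac18+\tfrac1{\tau+w}\Big)(\cos\tau,\sin\tau),$$
and let $\gamma(\tau)=\Psi(\tau,0)$. Fix a small $c>0$. Let $Y(\tau)$ be the vector on the right of (4) for $\theta=\gamma(\tau)$ and $\theta'=\gamma(\tau-ce^{-\tau})$. Define
$$f(\Psi(\tau,w))=\chi_1(\tau)\chi_2(w)\Big[w\,\langle Y(\tau),\partial_w\Psi(\tau,0)\rangle-\int_\tau^\infty\langle Y,\gamma'\rangle\Big],$$
and let $f=0$ elsewhere. The smooth cutoff $\chi_1$ is $0$ below $21$ and $1$ above $22$. The smooth cutoff $\chi_2$ is $1$ near zero and vanishes for $|w|\ge1/2$.

The vector $Y$ and each of its derivatives are $O(ce^{-\tau})$, while the derivatives of $\Psi^{-1}$ grow polynomially in $\tau$. So $f$ is $C^\infty$, with $C^2$ norm $O(c)$. Also $\nabla f(\gamma(\tau))=Y(\tau)$ for $\tau\ge22$.

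Started at $\gamma(23)$, EM therefore visits points $\gamma(\tau_t)$ with $\tau_{t+1}-\tau_t=ce^{-\tau_{t+1}}$. These increments tend to zero and $\tau_t\to\infty$, so the iterates accumulate on a whole circle.

### 3.1 Generic GAM Convergence Theorem

Let $V\subset\mathbb R^d$ be a closed cube of side $\sigma$, and put
$$R=\operatorname{diam}s(\mathcal D)+\sigma\sqrt d.$$
Let $\Omega>0$ be an upper bound on $\max D-\min D$ for all $v\in V$. We write $\mathbb B$ for the closed unit ball and $C_d$ for constants that depend only on $d$.

Our tool is the following proposition, proved in Appendix A. It sorts all approximate solutions into cells, few of which are relevant to a typical $v$.

**Proposition 2** *Assume (B) and fix $u$. Let $L>\operatorname{diam}\eta(\Theta)$, let $0<\varepsilon\le LR$, and put $r=\sqrt{\varepsilon R/L}$. There are finitely many points $\eta_j$, numbers $c_j$ and compact convex sets $W_j$ with*
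$$\sum_j\operatorname{vol}(W_j+r\mathbb B)\le C_dR^d \tag{5}$$
*and the following property. If $v\in V$ and $\Delta(Q,\theta)\le\varepsilon$, then for some $j$,*
$$v\in W_j,\qquad |\eta(\theta)-\eta_j|\le C_d\sqrt{\varepsilon L/R},\qquad |D(Q,\theta)-c_j+\langle v,\eta_j\rangle|\le C_d\,\varepsilon . \tag{6}$$

**Theorem 3 (Generic GAM Convergence Theorem)** *Assume (B) and fix $u$.*

1. *For almost every $v$, the map $\eta$ takes finitely many values on $\Gamma$, and points of $\Gamma$ with different values of $\eta$ have different divergences.*

2. *For each such $v$, the sequence $\eta(\theta^{(t)})$ converges along every admissible sequence. In particular, it converges for every procedure satisfying the hypotheses of the GAM theorem.*

3. *Let $v$ be uniform on $V$. The number of values of $\eta$ on $\Gamma$ is at most $N(v)$, where $\mathbf E N\le C_d(R/\sigma)^d$. For each $\kappa$ and $0<\varepsilon\le\Omega$ there is a function $T(v)$ with*
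$$\mathbf E\,T\le \frac{C_d}{\kappa}\Big(\frac R\sigma\Big)^d\log\frac{2\Omega}{\varepsilon}$$
*such that every $\kappa$-procedure, from every starting point, has at most $T(v)$ iterations with $D_t-D_{t+1}>\varepsilon$.*

*The same statements hold with the roles of $(Q,s,u)$ and $(\theta,\eta,v)$ exchanged. For almost every pair $(u,v)$, both $s$ and $\eta$ converge along every admissible sequence.*

**Proof** Countably many cubes cover $\mathbb R^d$, so we may work in $V$. Let $N_\varepsilon(v)$ count the indices $j$ with $v\in W_j+r\mathbb B$. By (5), $\mathbf EN_\varepsilon\le C_d(R/\sigma)^d$. By Fatou's lemma, the same bound holds for
$$N=\liminf_{i\to\infty}N_{2^{-i}} .$$

*Finiteness.* For small $\varepsilon$, any finite set of distinct values of $\eta$ on $\Gamma$ requires distinct indices in (6). So there are at most $N(v)$ such values.

*Separation.* For $\delta>0$, let $A_\delta$ be the set of $v\in V$ for which $\Gamma$ contains two points of equal divergence whose values of $\eta$ are at least $\delta$ apart. By compactness and continuity, $A_\delta$ is closed.

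Fix $v_0\in V$ with $N(v_0)=n<\infty$. There are arbitrarily small $\varepsilon$ with $N_\varepsilon(v_0)=n$. Take one, and let $v\in A_\delta\cap(v_0+r\mathbb B)$. The two tied solutions have indices $i,j$ as in (6). Since $v\in W_i\cap W_j$, both are among the $n$ indices counted at $v_0$. If $\varepsilon$ is small enough, (6) also gives
$$|\eta_i-\eta_j|\ge\delta/2,\qquad |c_i-c_j-\langle v,\eta_i-\eta_j\rangle|\le2C_d\,\varepsilon .$$

Hence $A_\delta\cap(v_0+r\mathbb B)$ lies in at most $n^2$ slabs of width $8C_d\varepsilon/\delta$. As $r$ is of order $\sqrt\varepsilon$, these fill a fraction $O(\sqrt\varepsilon)$ of the ball. So $v_0$ is not a density point of $A_\delta$. This holds for almost every $v_0$, and the Lebesgue density theorem shows that $A_\delta$ is null. Taking $\delta=1,1/2,1/3,\dots$ proves part 1.

*Convergence.* The accumulation points of an admissible sequence lie in $\Gamma$ and have the same divergence. By part 1 they have the same $\eta$. Compactness gives part 2.

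*Iteration count.* Take $L$ so large that $LR\ge\Omega/\kappa$. This does not affect (5). Fix $0<\beta\le\Omega$, and consider the iterations with
$$\beta/2<D_t-D_{t+1}\le\beta.$$
By (3), each has $\Delta(z_t)\le\beta/\kappa$. Proposition 2 therefore assigns it one of at most $N_{\beta/\kappa}(v)$ indices. If $t_1<\dots<t_l$ share an index, then (3) and (6) give
$$(l-2)\,\beta/2\le D(z_{t_1})-D(z_{t_l})\le2C_d\,\beta/\kappa .$$
So there are at most $(2+4C_d/\kappa)N_{\beta/\kappa}(v)$ such iterations. Summing over $\beta=2^{-i}\Omega$ for integers $0\le i\le\log_2(\Omega/\varepsilon)$ defines $T$ and proves part 3.

We have used only the form (1) and the inequalities (3), which are unaffected by exchanging the two variables. Finally, the pairs $(u,v)$ that admit a tie between solutions with different $\eta$ form a countable union of closed sets. This union is null by Fubini's theorem, and the same holds for $s$. ■

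The exceptional set does not depend on the procedure or on its starting point. The smoothing may also be as slight as we wish: a solution for $v$ has gap at most $|v|\operatorname{diam}\eta(\Theta)$ in the problem with $v=0$.

For fixed $d$, the order of the bound on $N$ is sharp under (B). Let $s$ and $\eta$ range over $\{0,1/n,\dots,1\}^d$, with divergence $|s-\eta|^2/2$. All $(n+1)^d$ diagonal points are solutions throughout the centered cube of side $1/n$. The logarithm is also needed. For the divergence $s^2/2+\eta^2-s\eta$ on $[-1,1]^2$ and $|v|\le1/2$, each exact iteration only halves the error.

**Corollary 4 (Convergence of Models and Posteriors)** *In the finite setting of Section 2.1, fix $u=0$. For almost every vector of pseudo-counts, the following hold along every admissible sequence.*

1. *The models $P_{X;\theta^{(t)}}$ converge. So does $\theta^{(t)}$ if $\theta\mapsto P_{X;\theta}$ is injective.*

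2. *If $\mathcal D$ is the desired family of all distributions consistent with the observation, then $Q^{(t)}$ converges to the posterior of the limiting model.*

**Proof** The first statement follows from Theorem 3 and compactness. For the desired family, $\Delta_F=0$ means that $Q$ is the posterior of $P_{X;\theta}$. All accumulation points therefore have the same $Q$. ■

The injectivity here concerns the complete data. The model for the observed data need not be identifiable.

### 3.2 Rate of Convergence

Part 3 of Theorem 3 counts productive iterations. Under either of two further conditions, the iterates themselves converge geometrically.

**Theorem 5** *Assume (B). For almost every $(u,v)$, the sequences $D_t$, $s(Q^{(t)})$ and $\eta(\theta^{(t)})$ of every $\kappa$-procedure converge with error $O(\rho^t)$, for some $\rho<1$ that may depend on the sequence. If $h$ is $C^2$, this holds for every $u$ and almost every $v$.*

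The proof is in Appendix B. For the desired family on a finite space, $h$ is a log-sum-exp function. So pseudo-counts alone give EM a geometric rate, even when the model is nowhere differentiable in $\theta$.

### 3.3 Almost Every Sample

Theorem 3 says nothing about the particular value $v=0$. For smooth models, the randomness of the sample can take the place of smoothing. This subsection does not use (B).

Let $p(y;\theta)$ be a positive density on a connected open set $\mathcal Y\subset\mathbb R^l$, for $\theta$ in an open set $U\subset\mathbb R^m$. Assume that $\log p$ is jointly $C^\infty$, and real analytic in $y$ for each $\theta$. Let $\Theta\subset U$ be compact and a countable union of $C^\infty$ submanifolds, as is every compact semialgebraic set. Call $\theta$ *stationary* if it is a critical point of the likelihood restricted to one of these submanifolds.

**Theorem 6** *Let $n\ge2m+1$. For almost every sample $y=(y_1,\dots,y_n)$, stationary points with equal likelihood $\prod_ip(y_i;\theta)$ have equal densities. Hence $p(\cdot\,;\theta^{(t)})$ converges in total variation along every sequence in $\Theta$ whose accumulation points are stationary and share one likelihood.*

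**Proof** Fix two of the submanifolds, $M$ and $M'$, possibly equal. On $M\times M'\times\mathcal Y^n$ define
$$F(\theta,\theta',y)=\sum_i\psi(y_i),\qquad \psi=\log p(\cdot\,;\theta)-\log p(\cdot\,;\theta').$$
The set $Z=\{F=0,\ \nabla_yF\ne0\}$ is a smooth hypersurface. At a point of $Z$ where $\theta$ and $\theta'$ are both critical, the tangent space projects into the hyperplane orthogonal to $\nabla_yF$. So $y$ is a critical value of the projection $Z\to\mathcal Y^n$. By Sard's theorem such $y$ form a null set. Outside it, tied critical points satisfy $\nabla\psi(y_i)=0$ for every $i$.

Suppose that their densities differ. Both integrate to one, so $\psi$ is not constant. By analyticity, for each $i$ there is a multi-index $\alpha_i$ with
$$\partial^{\alpha_i}\psi(y_i)=0,\qquad \nabla\partial^{\alpha_i}\psi(y_i)\ne0 .$$
For fixed $\alpha_1,\dots,\alpha_n$, these conditions define a submanifold of codimension $n$ in $M\times M'\times\mathcal Y^n$, because the $i$th equation involves no sample point other than $y_i$. Its dimension is at most $2m+nl-n<nl$, so its projection to $\mathcal Y^n$ is null.

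There are countably many choices of $M$, $M'$ and the $\alpha_i$. This proves the first claim. Compactness and Scheffé's lemma give the second. ■

The dimension count follows the idea of Sontag (2002). Breaking ties by differentiating in the data was used by Cox (2020) for global optima. The bound on $n$ is sharp for $m=1$: the standard Cauchy location likelihood of two points more than $2$ apart has two global maximizers.

Theorem 6 applies to every GAM procedure for the desired family when there are finitely many hidden states and the complete density is positive and smooth. Indeed, at a solution $(Q,\theta)$, the backward objective is the negative log likelihood plus a divergence between posteriors. The latter has value and gradient zero at $\theta$, so $\theta$ is stationary. This covers Gaussian mixtures on compact semialgebraic sets of nondegenerate weights and covariances, even when components coincide.

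## 4. Incremental EM as GAM

Suppose that $X$ consists of independent finite components, each with its own observation, and that $Q$ is a product over them. An incremental step replaces one factor by its current posterior and then performs an exact backward step. Gunawardana and Byrne (2005, Proposition 6) show, for the cyclic order and a unique backward step, that accumulation points are EM fixed points. Generically there is only one accumulation point.

**Proposition 7** *In the setting of Corollary 4, take the desired family. For almost every vector of pseudo-counts the following holds. If the backward minimizer is always unique and each factor is refreshed at bounded intervals, then the iterates $(Q^{(t)},\theta^{(t)})$ of incremental EM converge to a point of $\Gamma$.*

**Proof** Replacing a factor $Q_i$ by its posterior $Q_i'$ lowers $D$ by $D(Q_i\|Q_i')$. These decreases tend to zero, so $Q^{(t+1)}-Q^{(t)}\to0$ by Pinsker's inequality.

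By compactness, the unique backward minimizer is a uniformly continuous function of $Q$. The distance between successive parameters therefore tends to zero. Each factor is eventually the posterior under a parameter of bounded age, so $\Delta_F\to0$. Since $\Delta_B=0$ after each step, the sequence is admissible.

Corollary 4 gives convergence of $Q^{(t)}$, and continuity of the minimizer gives convergence of $\theta^{(t)}$. ■

## 5. Variational EM as GAM

Variational EM minimizes exactly over a restricted family $\mathcal D$. The analysis of Gunawardana and Byrne needs this minimizer to be unique. We do not, since the algorithm is a $1$-procedure whichever minimizer is chosen. For almost every $v$ its models converge, and for almost every $(u,v)$ they converge geometrically. The bound in Theorem 3 depends on the two families only through $d$, $R$ and $\Omega$.

That uniformity is useful even when $\mathcal D$ is finite. In Viterbi training, $\mathcal D$ consists of point masses, and $s$ is a vector of counts divided by the length $n$ of the data.

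**Proposition 8** *Assume (B), with $s(\mathcal D)\subset\{0,1/n,\dots,1\}^d$ and $n\ge2$. Fix $v$, and let $u$ be uniform on a cube of side $\sigma$. The expected number of iterations at which exact alternating minimization strictly lowers $D$ is $O(\log n)$. The constant depends only on $d$, $\sigma$, $\operatorname{diam}\eta(\Theta)$ and $\Omega$.*

**Proof** For $t\ge1$ we have $D_t=e(s_t)-\langle u,s_t\rangle$, where $s_t=s(Q^{(t)})$ and
$$e(s)=\min\{a(Q):s(Q)=s\}-k(s+v).$$
There are at most $G=(n+1)^d$ such values, and hence at most $G$ strict decreases.

Distinct grid points differ by at least $1/n$ in some coordinate. Their values are therefore within $\varepsilon$ of each other with probability at most $2\varepsilon n/\sigma$. Take $\varepsilon=\min\{\Omega,\sigma/(nG^3)\}$. Outside an event of probability at most $1/G$, every strict decrease with $t\ge1$ exceeds $\varepsilon$. The expected number is thus at most $2+\mathbf ET$, with $T$ from the exchanged form of Theorem 3. ■

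## 6. Conclusion

On finite spaces, the hypotheses of the GAM theorem already force convergence to a single model for almost every vector of pseudo-counts. Example 1 shows that "almost every" cannot be removed. For smooth models with analytic densities, the fitted density converges for almost every sufficiently large sample, with no smoothing.

The constants in our iteration bound grow at least exponentially with $d$, so the bound is informative only in fixed dimension. We have also not settled whether pseudo-counts alone give a geometric rate for the iterates when $h$ is not smooth.

## Appendix A. Covering the Approximate Solutions

We prove Proposition 2. For a convex function $F$, write
$$\partial_\varepsilon F(\eta)=\{p:\ F(\eta')\ge F(\eta)+\langle p,\eta'-\eta\rangle-\varepsilon\ \text{ for all }\eta'\}.$$

**Reduction to two convex functions.** Absorb $u$ into $a$. The set $K=\operatorname{conv}s(\mathcal D)+V$ has diameter at most $R$. Define
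$$g(\eta)=\max_{w\in K}\{\langle w,\eta\rangle-k(w)\},\qquad f_v(\eta)=g(\eta)-h(\eta)-\langle v,\eta\rangle .$$

Let $v\in V$ and $\Delta(Q,\theta)\le\varepsilon$, and abbreviate $s=s(Q)$ and $\eta=\eta(\theta)$. The definition of $k$ gives $g(\eta)\le b(\theta)$. By (2), for all $\eta'$,
$$h(\eta')\ge h(\eta)+\langle s,\eta'-\eta\rangle-\Delta_F,\qquad g(\eta')\ge b(\theta)+\langle s+v,\eta'-\eta\rangle-\Delta_B .$$
Since $D(Q,\theta)-f_v(\eta)=\Delta_F+b(\theta)-g(\eta)$, we obtain
$$s\in\partial_\varepsilon h(\eta),\qquad s+v\in\partial_\varepsilon g(\eta),\qquad 0\le D(Q,\theta)-f_v(\eta)\le\varepsilon . \tag{7}$$
We shall take $c_j=g(\eta_j)-h(\eta_j)$. For the last part of (6) it then suffices to bound $|f_v(\eta)-f_v(\eta_j)|$.

Translate $\eta$ and divide it by $L$. Subtract a linear function from each of $g$ and $h$, and divide both functions and $\varepsilon$ by $LR$. This translates $v$ and divides it by $R$. We may thus assume that $L=R=1$, that $\eta(\Theta)\subset\mathbb B$, that $g$ and $h$ are $1$-Lipschitz, and that $\varepsilon\le1$.

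**Caps and cores.** Let $\varphi=g+h+\frac12|\cdot|^2$, with convex conjugate $\varphi^*$, and put
$$G_\eta(p)=\varphi(\eta)+\varphi^*(p)-\langle\eta,p\rangle .$$
This function is finite and convex, attains its minimum $0$, and has sublevel sets $\{G_\eta\le\tau\}=\partial_\tau\varphi(\eta)$. Adding subgradient inequalities gives
$$\partial_\alpha g(\eta)+\partial_\beta h(\eta)+\eta+\sqrt{2\gamma}\,\mathbb B\subset\{G_\eta\le\alpha+\beta+\gamma\}. \tag{8}$$

For $\eta\in\mathbb B$, let $S_\eta=\{G_\eta\le2\varepsilon\}$. By (8), it contains a ball of radius $2\sqrt\varepsilon$. It lies in $5\mathbb B$, because $\varphi(\eta+w)-\varphi(\eta)\le3|w|+|w|^2/2$.

By the theorem of John (1948), there are a point $p_\eta$ and an ellipsoid $E_\eta$ centered at zero with
$$p_\eta+E_\eta\subset S_\eta\subset p_\eta+dE_\eta .$$
Call $Z_\eta=p_\eta+\frac12E_\eta$ the core of $S_\eta$. The cores lie in $5\mathbb B$, and their volumes have a positive lower bound. So there is a finite maximal family of points $\eta_j\in\mathbb B$ with pairwise disjoint cores.

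**Each cap lies in an enlarged cap of the family.** Given $\eta\in\mathbb B$, maximality provides an index $j$ and a point $p\in Z_\eta\cap Z_{\eta_j}$. Let $q\in S_\eta$. Then $q-p\in(d+\frac12)E_\eta$, so
$$q'=p-\frac{q-p}{2d+1}\in p_\eta+E_\eta\subset S_\eta .$$
The function $\ell=G_{\eta_j}-G_\eta$ is affine, with $\ell(p)\le2\varepsilon$ and $\ell(q')\ge-2\varepsilon$. Therefore
$$\ell(q)=\ell(p)+(2d+1)\big(\ell(p)-\ell(q')\big)\le(8d+6)\varepsilon .$$
With $M=8d+10$, we conclude that
$$G_{\eta_j}\le(M-2)\varepsilon\quad\text{on }S_\eta . \tag{9}$$

**Proof of (6).** Define
$$W_j=\partial_{M\varepsilon}g(\eta_j)-\partial_{M\varepsilon}h(\eta_j).$$
Let $s,\eta,v$ satisfy (7), and choose $j$ as in (9). By (8), the point $q=(s+v)+s+\eta$ lies in $S_\eta$. Put $w=\eta_j-\eta$ and
$$\alpha=g(\eta_j)-g(\eta)-\langle s+v,w\rangle,\qquad \beta=h(\eta_j)-h(\eta)-\langle s,w\rangle .$$
Then $\alpha,\beta\ge-\varepsilon$, while
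$$\alpha+\beta+\tfrac12|w|^2=G_{\eta_j}(q)-G_\eta(q)\le(M-2)\varepsilon .$$
It follows that $\alpha,\beta\le(M-1)\varepsilon$, that $|w|^2\le2M\varepsilon$, and that
$$|f_v(\eta_j)-f_v(\eta)|=|\alpha-\beta|\le M\varepsilon.$$
Moreover, $s+v\in\partial_{\alpha+\varepsilon}g(\eta_j)$ and $s\in\partial_{\beta+\varepsilon}h(\eta_j)$. Hence $v\in W_j$.

**Proof of (5).** Let
$$U_j=\partial_{M\varepsilon}g(\eta_j)+\partial_{M\varepsilon}h(\eta_j)+\sqrt\varepsilon\,\mathbb B.$$
By (8), $\eta_j+U_j\subset\{G_{\eta_j}\le2(M+1)\varepsilon\}$. By convexity, this sublevel set lies in the dilate of $S_{\eta_j}$ by the factor $M+1$ about a zero of $G_{\eta_j}$. Thus
$$U_j-U_j\subset2d(M+1)E_{\eta_j}.$$
The set $W_j+\sqrt\varepsilon\,\mathbb B$ lies in a translate of $U_j-U_j$. Since the cores are disjoint,
$$\sum_j\operatorname{vol}(W_j+\sqrt\varepsilon\,\mathbb B)\le\big(4d(M+1)\big)^d\sum_j\operatorname{vol}Z_{\eta_j}\le\big(20d(M+1)\big)^d\operatorname{vol}\mathbb B .\qquad ■$$

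## Appendix B. The Geometric Rate

We prove Theorem 5, using two standard facts.

First, let $\Phi$ be a locally Lipschitz map from a Euclidean space to itself. Almost every value of $\Phi$ is *regular*, meaning that $\Phi$ has an invertible derivative at each of its preimages. This follows from Rademacher's theorem and the area formula (Evans and Gariepy, 1992, Chapter 3). Near a preimage $w^*$ of a regular value,
$$|w-w^*|\le C\,|\Phi(w)-\Phi(w^*)|. \tag{10}$$

Second, for a finite convex function $F$, the map $\pi_F=(I+\partial F)^{-1}$ is everywhere defined and $1$-Lipschitz (Minty, 1962). If $p\in\partial_\varepsilon F(w)$ and $w'=\pi_F(w+p)$, then adding the subgradient inequalities at $w$ and $w'$ gives $|w'-w|^2\le\varepsilon$.

By (2), $s\in\partial_\Delta h(\eta+u)$ and $\eta\in\partial_\Delta k(s+v)$. With $p=s+\eta+u$ and $q=s+\eta+v$, we therefore have
$$|\pi_h(p)-\eta-u|\le\sqrt\Delta,\qquad |\pi_k(q)-s-v|\le\sqrt\Delta . \tag{11}$$

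**The general case.** Define the Lipschitz map
$$\Phi(p,q)=\big(\pi_h(p)+\pi_k(q)-q,\ \ \pi_h(p)+\pi_k(q)-p\big).$$
By (11), $\Phi(p,q)=(u,v)+O(\sqrt\Delta)$. Take $(u,v)$ regular for $\Phi$ and outside the exceptional set of Theorem 3. Along $(z_t)$, the pair $(s,\eta)$ converges to some $(s^*,\eta^*)$, and the corresponding $(p^*,q^*)$ is a preimage of $(u,v)$. For large $t$, (10) and (11) give
$$|s(Q^{(t+1)})-s^*|+|\eta(\theta^{(t)})-\eta^*|\le C\sqrt{\Delta(z_t)} . \tag{12}$$

**The case of smooth $h$.** Here $p-\pi_h(p)=\nabla h(\pi_h(p))$, so (11) gives $s=\nabla h(\eta+u)+O(\sqrt\Delta)$. Thus $s$ converges along $(z_t)$ whenever $\eta$ does. For fixed $u$, use instead the locally Lipschitz map
$$\Phi(q)=\pi_k(q)-\nabla h\big(q-\pi_k(q)+u\big).$$
It satisfies $\Phi(q)=v+O(\sqrt\Delta)$. The same argument gives (12) for almost every $v$.

**From the error bound to the rate.** Let $(Q^*,\theta^*)$ be an accumulation point of $(z_t)$, and let $D^*$ be its divergence. Expanding (1) gives
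$$D(Q,\theta)-D^*=[D(Q,\theta)-D(Q^*,\theta)]+[D(Q,\theta)-D(Q,\theta^*)]+\langle s-s^*,\eta-\eta^*\rangle .$$
The two brackets sum to at most $\Delta$. By (3) and (12), for large $t$,
$$0\le D_{t+1}-D^*\le C\,\Delta(z_t)\le\frac C\kappa\,(D_t-D_{t+1}).$$
So $D_t-D^*$ decays geometrically. By (3), so does $\Delta(z_t)$, and (12) completes the proof. ■
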